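\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator{\qua}{quad}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
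\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp Lower Bounds for the Domain of Quadratic Bundles\\ of Continuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Quadratic bundles of prox-regular functions are known to be nonempty, while the bundle of a $\cC^1$ function can be empty at a point. We determine how small the set $\cN_f$ of points carrying a nonempty bundle can be. For every continuous $f\colon\R^n\to\R$, this set has positive one-dimensional Hausdorff measure in each nonempty open set. If $f$ has a gradient with a concave modulus of continuity $\omega$, the same holds for the Hausdorff measure with gauge $t\,\omega(t)^{n-1}$. When $n\ge2$ and $\omega(t)/t\to\infty$ as $t\dn0$, we construct functions showing that neither gauge can be replaced by one of smaller order. In particular, the least Hausdorff dimension of $\cN_f$ is $1$ in the class $\cC^1$ and $1+(n-1)\alpha$ in the class $\cC^{1,\alpha}$, $0<\alpha<1$. The examples also satisfy the prox-regularity inequality with its quadratic term replaced by $t\sigma(t)$, where $\sigma$ is any prescribed concave modulus with $\sigma(t)/t\to\infty$.\\[1ex]
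{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 28A78}

\section{Introduction}\label{sec:intro}

Since their introduction by Rockafellar \cite{roc}, {\em quadratic bundles} have served as a substitute for limiting Hessians of functions that need not be smooth. A bundle collects epigraphical limits of second-order subderivatives taken at nearby points of {\em generalized twice differentiability}. These objects now enter characterizations of variational convexity and tilt stability \cite{kmpv2}, of convexity \cite{phatroc}, and of the Aubin property of KKT mappings \cite{go}. A condition imposed on all members of a bundle says nothing when the bundle is empty, so it matters where this can happen.

Khanh, Mordukhovich, Phat, and Viet \cite{kmpv} study this question for the {\em prox-regular} functions of Poliquin and Rockafellar \cite{proxreg}. They prove that the bundles of such functions are nonempty \cite[Theorem~6.11]{kmpv}, and they show that the $\cC^1$ function $-|x|^{3/2}$ has an empty bundle at the origin \cite[Example~6.12]{kmpv}. In that example the bundle is nonempty at every other point. One might therefore hope that nonemptiness survives almost everywhere, at least when the function is close to being prox-regular. A natural way to express closeness is the inequality
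\begin{equation}\label{eq:sigma}
f(y)\ge f(x)+\la\nabla f(x),y-x\ra-\|y-x\|\,\sigma(\|y-x\|)\quad\mbox{for all }x,y\in\R^n,
\end{equation}
which is a form of semiconvexity with a concave modulus $\sigma$; see \cite{cs}. If $\sigma(t)/t$ is bounded, then \eqref{eq:sigma} yields prox-regularity, and all the bundles are nonempty.

We show that for $n\ge2$ and {\em every} other concave modulus $\sigma$, there is a $\cC^1$ function satisfying \eqref{eq:sigma} whose bundles are empty outside a set of {\em Hausdorff dimension one}. No smaller dimension is possible, even for merely continuous functions. We also find the exact bound under a two-sided condition on the gradient. Let $\cN_f$ be the set of points that carry a nonempty bundle, and let $\nabla f$ have a concave modulus of continuity $\omega$. Then $\cN_f$ has positive Hausdorff measure for the gauge
\begin{equation}\label{eq:gauge}
\varphi_\omega(t):=t\,\omega(t)^{n-1}.
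\end{equation}
If $n\ge2$ and $\omega(t)/t\to\infty$ as $t\dn0$, then for each gauge of smaller order there is such an $f$ for which $\cN_f$ is a null set. In the class $\cC^{1,\alpha}$ with $0<\alpha<1$, the least dimension of $\cN_f$ is thus $1+(n-1)\alpha$. We know of no earlier estimate of the measure or dimension of $\cN_f$ in these classes.

Continuously differentiable functions with few proximal subgradients go back at least to Clarke, Ledyaev, and Wolenski \cite{clw}. Such functions have few points of generalized twice differentiability, but this does not make their bundles empty, since bundles are formed by limits. In fact, we prove that if these points form a null set for the gauge \eqref{eq:gauge}, then the bundles are nonempty {\em everywhere}. For $\cC^{1,\alpha}$ functions these points can form a set of dimension $n\alpha$, so passing to limits raises the least dimension by exactly $1-\alpha$.

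Several of our tools are classical. Contact points are used as in the Alexandrov--Bakelman--Pucci estimate and Jensen's lemma, and differential inequalities are passed to uniform limits as in the theory of viscosity solutions; see \cite{cil}. Second-order behavior at contact points comes from Alexandrov's theorem and the conjugacy of second-order epi-derivatives \cite{roc90}; compare the generalized curvatures of arbitrary closed sets in \cite{hlw}. The examples superpose fast one-dimensional oscillations, as in convex integration \cite{ms}. The main issue in the construction is that each new oscillation must preserve the negative curvature already created {\em at every point}, while adding more of it outside a very small set.

Section~\ref{sec:prel} fixes the notation and gives a criterion for emptiness. Section~\ref{sec:contact} estimates sets of contact points, and Section~\ref{sec:lower} derives the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:examples} constructs the matching examples (Theorem~\ref{thm:example}). Section~\ref{sec:conclusion} lists some remaining questions.

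\section{Preliminaries from Variational Analysis and Measure Theory}\label{sec:prel}

Our notation follows \cite{kmpv,rw}. Let $f\colon\R^n\to\R$ be continuous, and let $\partial f$ be its limiting subdifferential. A vector $v$ is a {\em proximal subgradient} at $x$ if $f(y)\ge f(x)+\la v,y-x\ra-\frac r2\|y-x\|^2$ for some $r$ and all $y$ near $x$. Such pairs $(x,v)$ are dense in $\gph\partial f$ \cite[Corollary~8.47]{rw}. Put
$$
\Delta_t^2f(x|v)(w):=\frac{f(x+tw)-f(x)-t\la v,w\ra}{\frac12t^2},\qquad
d^2f(x|v)(w):=\liminf_{t\dn0,\;w'\to w}\Delta_t^2f(x|v)(w').
$$
A {\em generalized quadratic form} is the sum of a quadratic form and the indicator $\delta_L$ of a linear subspace. The function $f$ is {\em generalized twice differentiable} at $x$ for $v\in\partial f(x)$ if $\Delta^2_tf(x|v)$ epi-converges to such a form as $t\dn0$. The set of these pairs is denoted by $\Omega_f$. The {\em quadratic bundle} $\qua f(x|v)$ consists of the generalized quadratic forms that are epi-limits of $\frac12d^2f(x_k|v_k)$ along sequences $(x_k,v_k)\to(x,v)$ in $\Omega_f$. The further requirement $f(x_k)\to f(x)$ in \cite[Definition~6.3]{kmpv} is automatic here, so the definitions in \cite{kmpv} and \cite{roc} agree. We consider the sets
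\begin{align*}
\cN_f&:=\big\{x\;\big|\;\qua f(x|v)\ne\emptyset\mbox{ for some }v\in\partial f(x)\big\},\\
\cD_f&:=\big\{x\;\big|\;(x,v)\in\Omega_f\mbox{ for some }v\big\},\\
\cD_f^r&:=\big\{x\;\big|\;(x,v)\in\Omega_f\mbox{ and }d^2f(x|v)\ge-r\|\cdot\|^2\mbox{ for some }v\big\},\quad r\ge0,
\end{align*}
and call $\cN_f$ the {\em domain} of the quadratic bundles. Constant sequences show that $\cD_f\subset\cN_f$.

A {\em modulus} is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies
\begin{equation}\label{eq:concave}
\omega(\lambda t)\le\lambda\omega(t)\;\mbox{ for }\lambda\ge1,\qquad\omega(t)\ge\omega(1)\min\{t,1\}.
\end{equation}
The ratio $\omega(t)/t$ either is bounded or tends to $\infty$ as $t\dn0$. In the second case we call $\omega$ {\em non-Lipschitz}. We write $f\in\cC^{1,\omega}$ if $f$ is differentiable and
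$$
[\nabla f]_\omega:=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{\omega(\|x-y\|)}<\infty,
$$
and we set $\|f\|_{1,\omega}:=\sup|f|+\sup\|\nabla f\|+[\nabla f]_\omega$. The modulus $t^\alpha$ gives the class $\cC^{1,\alpha}$.

A {\em gauge} is a continuous nondecreasing function $\psi\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The {\em content} $\cH^\psi_\infty(E)$ is the infimum of $\sum_j\psi(\rho_j)$ over all countable covers of $E$ by axis-parallel cubes with sides $\rho_j$. Open and closed cubes give the same value. The content is countably subadditive and has the same null sets as the Hausdorff measure $\cH^\psi$. We write $\cH^1$ when $\psi(t)=t$, and $|E|$ for Lebesgue measure. Functions and sets on $\T^n:=\R^n/\mathbb Z^n$ are identified with periodic ones on $\R^n$. Content on $\T^n$ is defined by images of cubes, and a set of zero content there lifts to a null set in $\R^n$.

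\begin{Lemma}\label{lem:closure}
For every continuous $f$, we have $\cN_f\subset\bigcup_{r\in\N}\cl\cD^r_f$. Equality holds if $f\in\cC^1$.
\end{Lemma}
\begin{proof}
Let $q\in\qua f(x|v)$ be the epi-limit of $q_k=\frac12d^2f(x_k|v_k)$. Each $q_k$ is bounded below on the unit sphere. If there were no common lower bound, then along a subsequence we would have unit vectors $w_k\to w$ with $q_k(w_k)\to-\infty$. This would give $q(w)=-\infty$, which is impossible. Hence all $x_k$ belong to one set $\cD_f^r$.

Conversely, let $f\in\cC^1$, and let $x_k\to x$ with $x_k\in\cD^r_f$. Then $\nabla f(x_k)\to\nabla f(x)$. By \cite[Proposition~6.2]{kmpv}, a sequence of generalized quadratic forms bounded below by $-r\|\cdot\|^2$ has a subsequence epi-converging to a generalized quadratic form. Thus $x\in\cN_f$.
\end{proof}

To exclude points from $\cD_f^r$, we use smooth approximations. For $u\in\cC^2$ define
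$$
m[u](x):=\min_{1\le i\le n}\partial_{ii}u(x).
$$

\begin{Lemma}\label{lem:stable}
Let $u_j\in\cC^2$ converge uniformly to $f$, let $r\ge0$, and let $U$ be open. If $m[u_j]\le-r-2$ on $U$ for all large $j$, then $U\cap\cl\cD^r_f=\emptyset$.
\end{Lemma}
\begin{proof}
Otherwise there are $x\in U$ and $v$ with $d^2f(x|v)\ge-r\|\cdot\|^2$. By \cite[Theorem~3.4]{kmpv}, for each $r'>r$ we have $f(y)\ge f(x)+\la v,y-x\ra-\frac{r'}2\|y-x\|^2$ near $x$. Hence $x$ is the only minimizer of
$$
y\mapsto f(y)-\la v,y\ra+\tfrac{r+1}2\|y-x\|^2
$$
over a small closed ball in $U$ centered at $x$. Replace $f$ by $u_j$. For large $j$ the minimum over this ball is attained at an interior point, where $\nabla^2u_j\succeq-(r+1)I$. This contradicts the bound on $m[u_j]$.
\end{proof}

\section{Generalized Twice Differentiability at Contact Points}\label{sec:contact}

Throughout this section, $f\colon\R^n\to\R$ is continuous, $B$ is a closed ball with center $a$, and $\kappa\ge0$. Define
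$$
F:=f+\tfrac\kappa2\|\cdot-a\|^2,\qquad\Phi(p):=\max_{x\in B}\big\{\la p,x\ra-F(x)\big\},
$$
and let $X(p)$ be the set of maximizers. The function $\Phi$ is finite and convex, and $\emptyset\ne X(p)\subset\partial\Phi(p)$. Since $X$ has closed graph and takes its values in $B$, the set
$$
P:=\big\{p\in\R^n\;\big|\;X(p)\subset\operatorname{int}B\big\}
$$
is open. We use Alexandrov's theorem in the following form; see, e.g., \cite{ach}. At almost every $p$, the gradient $x(p):=\nabla\Phi(p)$ exists and there is a symmetric positive-semidefinite matrix $A(p)$ such that, as $y\to0$,
\begin{align}
&\Phi(p+y)=\Phi(p)+\la x(p),y\ra+\tfrac12\la A(p)y,y\ra+o(\|y\|^2),\label{eq:alex1}\\
&\sup\big\{\|z-x(p)-A(p)y\|\;\big|\;z\in\partial\Phi(p+y)\big\}=o(\|y\|).\label{eq:alex2}
\end{align}
Let $P_0$ be the set of such points in $P$. For $p\in P_0$ we have $X(p)=\{x(p)\}$, and we put $v(p):=p-\kappa(x(p)-a)$.

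The next lemma is the usual conjugacy calculation, and we claim no novelty for it. We include the proof because $F$ need not be convex. The symbol $A^\dagger$ denotes the pseudoinverse.

\begin{Lemma}\label{lem:contact}
If $p\in P_0$, then $(x(p),v(p))\in\Omega_f$ and
$$
d^2f\big(x(p)\big|v(p)\big)(w)=\la A(p)^\dagger w,w\ra-\kappa\|w\|^2+\delta_{\rge A(p)}(w),\quad w\in\R^n.
$$
\end{Lemma}
\begin{proof}
Write $x$, $v$, $A$ for $x(p)$, $v(p)$, $A(p)$. Since $x$ is an interior maximizer, $v$ is a proximal subgradient of $f$ at $x$. Moreover, $\Delta_t^2F(x|p)=\Delta^2_tf(x|v)+\kappa\|\cdot\|^2$. Whenever $x+tw'\in B$, the definition of $\Phi$ gives
\begin{equation}\label{eq:fenchel}
\Delta_t^2F(x|p)(w')\ge2\la y,w'\ra-\Delta_t^2\Phi(p|x)(y)\quad\mbox{for all }y\in\R^n,
\end{equation}
with equality if $x+tw'\in X(p+ty)$. By \eqref{eq:alex1},
$$
d^2F(x|p)(w)\ge\sup_y\big\{2\la y,w\ra-\la Ay,y\ra\big\}=\la A^\dagger w,w\ra+\delta_{\rge A}(w).
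$$
For $w=Ay$, choose $w_t$ with $x+tw_t\in X(p+ty)$. Then $w_t\to w$ by \eqref{eq:alex2}, and equality in \eqref{eq:fenchel} gives $\Delta_t^2F(x|p)(w_t)\to\la Ay,y\ra=\la A^\dagger w,w\ra$ as $t\dn0$. These two facts prove epi-convergence to the stated form \cite[Proposition~7.2]{rw}.
\end{proof}

We now estimate the set of contact points. Part (i) below is the standard volume comparison. Part (ii) replaces one factor $\omega(t)$ by $t$ when $A(p)$ does not vanish.

\begin{Lemma}\label{lem:slice}
The following assertions hold:
\begin{itemize}
\item[\rm\bf(i)] If $P\ne\emptyset$ and $f\in\cC^{1,\omega}$, then $\cH^{\omega^n}(\cD_f\cap B)>0$.
\item[\rm\bf(ii)] If $\{p\in P_0\mid A(p)\ne0\}$ has positive measure, then $\cH^1(\cD_f\cap B)>0$. If in addition $f\in\cC^{1,\omega}$, then $\cH^{\varphi_\omega}(\cD_f\cap B)>0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $Z\subset P_0$ be compact with $|Z|>0$. The mapping $x(\cdot)$ is continuous on $Z$. For a closed cube $Q$ of side $\rho$, put $Z_Q:=\{p\in Z\mid x(p)\in Q\}$. By Lemma~\ref{lem:contact}, every cover of $\cD_f\cap B$ by cubes $Q_j$ satisfies
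\begin{equation}\label{eq:cover}
0<|Z|\le\sum_j|Z_{Q_j}|.
\end{equation}
If $f\in\cC^{1,\omega}$, then $p=\nabla f(x(p))+\kappa(x(p)-a)$ on $Z$. Using \eqref{eq:concave} and the boundedness of $Z$, we find $M$ independent of $Q$ such that
\begin{equation}\label{eq:diam}
\diam Z_Q\le M\omega(\rho).
\end{equation}
Thus $|Z_Q|\le M^n\omega(\rho)^n$, and (i) follows from \eqref{eq:cover}.

In (ii), a nonzero positive-semidefinite matrix has a positive diagonal entry. We can therefore choose $Z$, an index $i$, and $c>0$ so that $A_{ii}(p)\ge c$ on $Z$. Restrict $\Phi$ to a line $\ell$ parallel to $e_i$, and let $\gamma$ be the right derivative of this restriction. The function $\gamma$ is nondecreasing. At each $p\in Z\cap\ell$ it equals $x_i(p)$ and, by \eqref{eq:alex2}, has derivative $A_{ii}(p)\ge c$. Its increment between the first and last points of the compact set $Z_Q\cap\ell$ is at most $\rho$. The integral of $\gamma'$ does not exceed this increment, so $Z_Q\cap\ell$ has length at most $\rho/c$. Fubini's theorem yields
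$$
|Z_Q|\le c^{-1}\rho\,(\diam Z_Q)^{n-1}.
$$
Insert this in \eqref{eq:cover}. The bound $\diam Z_Q\le\diam Z$ proves the first claim of (ii), and \eqref{eq:diam} proves the second.
\end{proof}

\section{Lower Bounds for the Domain of Quadratic Bundles}\label{sec:lower}

We first show that a shortage of points of generalized twice differentiability forces all the bundles to be nonempty.

\begin{Proposition}\label{prop:alternative}
Let $f\colon\R^n\to\R$ be continuous, and let $O\subset\R^n$ be open. Assume either that $\cH^1(\cD_f\cap O)=0$, or that $f\in\cC^{1,\omega}$ and $\cH^{\varphi_\omega}(\cD_f\cap O)=0$. Then
$$
\delta_{\{0\}}\in\qua f(x|v)\quad\mbox{for all }x\in O\mbox{ and }v\in\partial f(x).
$$
\end{Proposition}
\begin{proof}
Let $\Sigma$ be the set of pairs $(x,v)\in\Omega_f$ with $d^2f(x|v)=\delta_{\{0\}}$. It suffices to show that $\cl\Sigma$ contains every pair $(a,\bar v)\in\gph\partial f$ with $a\in O$. By density, we may assume that $\bar v$ is a proximal subgradient at $a$.

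Choose a closed ball $B\subset O$ centered at $a$ and a number $\kappa$ such that $X(\bar v)=\{a\}$ in the notation of Section~\ref{sec:contact}. Then $\bar v$ belongs to the open set $P$. By Lemma~\ref{lem:slice}(ii) and our assumption, $A(p)=0$ for almost every $p\in P$. Take such points $p_k\in P_0$ with $p_k\to\bar v$. Lemma~\ref{lem:contact} gives $(x(p_k),v(p_k))\in\Sigma$. Since $X$ has closed graph, $x(p_k)\to a$, and hence $v(p_k)\to\bar v$.
\end{proof}

Here is our first main result.

\begin{Theorem}\label{thm:lower}
Let $O\subset\R^n$ be nonempty and open, and let $f\colon\R^n\to\R$.
\begin{itemize}
\item[\rm\bf(i)] If $f$ is continuous, then $\cH^1(\cN_f\cap O)>0$.
\item[\rm\bf(ii)] If $f\in\cC^{1,\omega}$ for a modulus $\omega$, then $\cH^{\varphi_\omega}(\cN_f\cap O)>0$, where $\varphi_\omega(t)=t\,\omega(t)^{n-1}$.
\end{itemize}
\end{Theorem}
\begin{proof}
{\bf(i)} Suppose that $\cH^1(\cN_f\cap O)=0$. Since $\cD_f\subset\cN_f$, Proposition~\ref{prop:alternative} gives $O\cap\dom\partial f\subset\cN_f$. Hence
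\begin{equation}\label{eq:domnull}
\cH^1(O\cap\dom\partial f)=0.
\end{equation}
Fix $a\in O$ and consider the nonincreasing function $\zeta(s):=\min\{f(x)\mid\|x-a\|\le s\}$. The image of the set in \eqref{eq:domnull} under the Lipschitz function $\|\cdot-a\|$ is a null subset of $\R$. Thus for almost every small $s>0$, the sphere $\|x-a\|=s$ misses $\dom\partial f$ and $\zeta$ is differentiable at $s$.

For such $s$, let $x_s$ attain the minimum defining $\zeta(s)$. If $\|x_s-a\|=s$, then $\zeta(\|\cdot-a\|)$ is a minorant of $f$ that agrees with $f$ at $x_s$ and is differentiable there. Its gradient would belong to $\partial f(x_s)$, which is empty. So $x_s$ lies inside the ball and is a local minimizer of $f$. Letting $s\dn0$ gives $0\in\partial f(a)$. Since $a\in O$ was arbitrary, this contradicts \eqref{eq:domnull}.

{\bf(ii)} If $\cH^{\varphi_\omega}(\cN_f\cap O)=0$, then Proposition~\ref{prop:alternative} gives $O\subset\cN_f$, so $\cH^{\varphi_\omega}(O)=0$. This is impossible because $\varphi_\omega(t)\ge\omega(1)^{n-1}t^n$ for $t\le1$ and $|O|>0$.
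\end{proof}

On the real line, more is true.

\begin{Proposition}\label{prop:line}
If $f\colon\R\to\R$ is of class $\cC^1$, then $\qua f(x|f'(x))\ne\emptyset$ for almost every $x$.
\end{Proposition}
\begin{proof}
Lemma~\ref{lem:closure} gives $\cl\cD_f^0\subset\cN_f$. Let $J$ be a component of $\R\setminus\cl\cD_f^0$. If $f$ is not concave on $J$, then its graph passes strictly below the chord over some compact interval $B\subset J$. With $\kappa=0$, the slope of this chord belongs to $P$. Lemma~\ref{lem:contact} then produces a point of $\cD^0_f$ in $J$, a contradiction. Hence $f$ is concave on $J$ and twice differentiable almost everywhere there. All these points belong to $\cD_f\subset\cN_f$.
\end{proof}

\section{Functions with Small Domains of Quadratic Bundles}\label{sec:examples}

This section proves that both parts of Theorem~\ref{thm:lower} are sharp. We need three auxiliary statements. The first supplies a periodic profile whose second derivative equals $-1$ outside a small closed set. For $C\subset\T$, let $\nu_C(\rho)$ be the least number of closed arcs of length $\rho$ that cover $C$.

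\begin{Lemma}\label{lem:cantor}
Let $\omega$ be a non-Lipschitz modulus, and let $\theta(t)>0$ tend to $0$ as $t\dn0$. There are a closed set $C\subset\T$ and a probability measure $\mu$ on $C$ such that
\begin{equation}\label{eq:cantor}
\liminf_{\rho\dn0}\theta(\rho)\,\omega(\rho)\,\nu_C(\rho)=0
\end{equation}
and the equation $h''=\mu-1$ has a distributional solution $h\in\cC^1(\T)$ satisfying
\begin{equation}\label{eq:eta}
\eta(t):=\sup_{|s-s'|\le t}|h'(s)-h'(s')|=o(\omega(t))\quad\mbox{as }t\dn0.
\end{equation}
\end{Lemma}
\begin{proof}
We choose lengths $\rho_k$ with $\rho_0=1$ and put $a_k:=2^k\omega(\rho_k)$. In a step of the first kind, $\rho_{k+1}:=\rho_k/2$. In a step of the second kind, $\rho_{k+1}$ is the least solution of $\omega(\rho)=\omega(\rho_k)/2$. By concavity, both kinds give $0<\rho_{k+1}\le\rho_k/2$ and $a_{k+1}\ge a_k$. A long run of the first kind makes $a_k$ as large as we wish, because $\omega$ is non-Lipschitz. A long run of the second kind leaves $a_k$ fixed and makes $a_k\theta(\rho_k)$ as small as we wish. Alternating such runs, we obtain
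$$
a_k\to\infty,\qquad\liminf_{k\to\infty}a_k\theta(\rho_k)=0.
$$
Start from $[0,1]$, and replace each interval of length $\rho_k$ by its two closed end subintervals of length $\rho_{k+1}$. Let $C$ be the image in $\T$ of the limiting set, and let $\mu$ be obtained by dividing the mass equally at every step. Since $\nu_C(\rho_k)\le2^k$, we get \eqref{eq:cantor}.

An arc $J$ with $\rho_{k+1}\le|J|<\rho_k$ meets at most two intervals of generation $k$. Therefore
$$
\mu(J)\le2^{1-k}=\frac{4\,\omega(\rho_{k+1})}{a_{k+1}}\le\frac{4\,\omega(|J|)}{a_{k+1}}.
$$
The measure $\mu-1$ has no atoms and has total mass zero, so it is the second derivative of some $h\in\cC^1(\T)$. Finally, $\eta(t)\le t+\sup_{|J|=t}\mu(J)$ for $t<1$, which gives \eqref{eq:eta}.
\end{proof}

For $\tau>0$, let $h_\tau$ be the convolution of $h$ with a smooth probability density supported in $[-\tau,\tau]$. Then
\begin{equation}\label{eq:htau}
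h_\tau''\ge-1\;\mbox{ on }\T,\qquad h''_\tau(s)=-1\;\mbox{ if }\operatorname{dist}(s,C)>\tau.
\end{equation}

\begin{Lemma}\label{lem:osc}
Let $\omega$ and $h$ be as in Lemma~{\rm\ref{lem:cantor}}, let $\chi\in\cC^\infty(\T^n)$, and fix an index $i$. For $\lambda\in\N$ put $g(x):=\lambda^{-2}\chi(x)h_\tau(\lambda x_i)$. As $\lambda\to\infty$, we have uniformly in $\tau>0$ that
$$
\|g\|_{1,\omega}\to0,\qquad\sup_x\big\|\nabla^2g(x)-\chi(x)h_\tau''(\lambda x_i)e_ie_i^T\big\|\to0.
$$
\end{Lemma}
\begin{proof}
The functions $h_\tau$ and $h'_\tau$ are bounded uniformly in $\tau$. By the product rule, $g$, $\nabla g$, and the Hessian remainder are all $O(1/\lambda)$. It remains to estimate $[\nabla g]_\omega$. The oscillation of $h_\tau'$ over a distance $t$ is at most $\eta(t)$. Hence, with $t:=\|x-y\|$ and $M$ independent of $\lambda$ and $\tau$,
$$
\|\nabla g(x)-\nabla g(y)\|\le M\lambda^{-1}\big(\eta(\lambda t)+\min\{t,1\}\big).
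$$
By \eqref{eq:concave}, the second term contributes $O(1/\lambda)$ to $[\nabla g]_\omega$. For the first term, fix $s>0$ and separate the cases $\lambda t\le s$ and $\lambda t>s$. Using \eqref{eq:concave} again, we get
$$
\sup_{t>0}\frac{\eta(\lambda t)}{\lambda\,\omega(t)}\le\max\Big\{\sup_{0<t\le s}\frac{\eta(t)}{\omega(t)},\;\frac{2\sup|h'|}{\lambda\,\omega(s/\lambda)}\Big\}.
$$
The second entry tends to $0$ as $\lambda\to\infty$. The first is arbitrarily small for small $s$ by \eqref{eq:eta}.
\end{proof}

The next proposition is the core of the construction. At each point we protect a coordinate direction that nearly attains $m[u]$, and we oscillate in the unprotected directions. Where only one direction is protected, the exceptional set consists of segments indexed by $n-1$ Cantor sets. Where $k$ directions are protected, $k-1$ of the Cantor constraints are lost. A generic choice of the protected regions supplies $k-1$ equations in their place.

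\begin{Proposition}\label{prop:step}
Let $n\ge2$, let $\omega$ and $\sigma$ be non-Lipschitz moduli, and let $\psi$ be a gauge with $\psi(t)/\varphi_\omega(t)\to0$ as $t\dn0$. For any $u\in\cC^\infty(\T^n)$, $R>0$, and $\ve\in(0,1)$, there is $g\in\cC^\infty(\T^n)$ such that:
\begin{itemize}
\item[\rm\bf(i)] $\|g\|_{1,\omega}\le\ve$.
\item[\rm\bf(ii)] The function $g$ satisfies \eqref{eq:sigma} with $\ve\sigma$ in place of $\sigma$.
\item[\rm\bf(iii)] $m[u+g]\le m[u]+\ve$ everywhere.
\item[\rm\bf(iv)] $\cH^\psi_\infty\big(\{x\in\T^n\mid m[u+g](x)\ge-R\}\big)\le\ve$.
\end{itemize}
\end{Proposition}
\begin{proof}
Take $C$ and $h$ from Lemma~\ref{lem:cantor} with $\theta:=(\psi/\varphi_\omega)^{1/(n-1)}$. Then \eqref{eq:cantor} becomes
\begin{equation}\label{eq:count}
\liminf_{\rho\dn0}\psi(\rho)\,\rho^{-1}\nu_C(\rho)^{n-1}=0.
\end{equation}

{\em Step 1: the protected regions.} For $c\in[0,\ve/2]^n$, define the closed sets
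$$
W_i(c):=\big\{x\in\T^n\;\big|\;\partial_{ii}u(x)+c_i\le\partial_{jj}u(x)+c_j\mbox{ for all }j\big\},\quad i=1,\ldots,n.
$$
They cover $\T^n$, and
\begin{equation}\label{eq:protect}
\partial_{ii}u\le m[u]+\ve/2\quad\mbox{on }W_i(c).
\end{equation}
Let $K(c)$ be the set of all $x$ such that, for each $i$, either $x\in W_i(c)$ or $\lambda x_i\in C$ for some $\lambda\in\N$. We claim that $\cH^\psi_\infty(K(c))=0$ for almost every $c$.

The set $K(c)$ is the union of the countably many sets
\begin{equation}\label{eq:piece}
Y\cap\bigcap_{i\in I}W_i(c),\qquad Y:=\big\{x\in\T^n\;\big|\;\lambda_jx_j\in C\mbox{ for all }j\notin I\big\},
\end{equation}
where $\emptyset\ne I\subset\{1,\ldots,n\}$ and $\lambda_j\in\N$. Fix $I$ and the integers $\lambda_j$. Let $k$ be the cardinality of $I$, and pick $i_0\in I$. In what follows, $M$ denotes constants independent of $c$ and of $\rho\in(0,1)$.

The set $\{s\in\T\mid\lambda_js\in C\}$ is covered by $\lambda_j\nu_C(\rho)$ arcs of length $\rho$. So $Y$ is covered by a family, independent of $c$, of at most $M\rho^{-k}\nu_C(\rho)^{n-k}$ cubes of side $\rho$. The second derivatives of $u$ are Lipschitz. Hence, if one of these cubes meets $\bigcap_{i\in I}W_i(c)$, its center $z$ satisfies
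\begin{equation}\label{eq:ties}
\big|c_i-c_{i_0}+\partial_{ii}u(z)-\partial_{i_0i_0}u(z)\big|\le M\rho\quad\mbox{for all }i\in I\setminus\{i_0\}.
\end{equation}
For a fixed $z$, the parameters $c$ satisfying \eqref{eq:ties} form a set of measure at most $M\rho^{k-1}$. Let $N_\rho(c)$ count the cubes whose centers satisfy \eqref{eq:ties}. Then
$$
\int_{[0,\ve/2]^n}\psi(\rho)N_\rho(c)\,dc\le M\psi(\rho)\,\rho^{-1}\nu_C(\rho)^{n-k}\le M\psi(\rho)\,\rho^{-1}\nu_C(\rho)^{n-1}.
$$
The content of the set \eqref{eq:piece} is at most $\psi(\rho)N_\rho(c)$ for each $\rho$. Fatou's lemma, applied along a sequence realizing \eqref{eq:count}, shows that this content vanishes for almost every $c$. The claim follows. Fix such a parameter $c$, and write $W_i$ and $K$ for $W_i(c)$ and $K(c)$.

\medskip
{\em Step 2: the amplitude and frequencies.} Put $\beta:=R+1+\max_{i,x}|\partial_{ii}u(x)|$. Choose $t_0>0$ and then $\delta>0$ so that
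\begin{equation}\label{eq:delta}
(\beta+1)t\le\ve\sigma(t)\;\mbox{ for }0<t\le t_0,\qquad\delta:=\tfrac\ve2\min\{1,\sigma(t_0)\}.
\end{equation}
On the open set $O_i:=\T^n\setminus W_i$, take a locally finite partition of unity $\{\chi_{il}\}_{l\ge1}$ by nonnegative smooth functions with compact supports in $O_i$. By Lemma~\ref{lem:osc}, there are integers $\lambda_{il}$ such that the functions
$$
g_{il}(x):=\beta\lambda_{il}^{-2}\chi_{il}(x)h_\tau(\lambda_{il}x_i)
$$
satisfy, for {\em every} $\tau>0$,
\begin{equation}\label{eq:small}
\|g_{il}\|_{1,\omega}+\sup_x\big\|\nabla^2g_{il}(x)-\beta\chi_{il}(x)h''_\tau(\lambda_{il}x_i)e_ie_i^T\big\|\le2^{-l}\delta/n.
\end{equation}

{\em Step 3: reduction to a finite sum.} By local finiteness, the sets
$$
V_i:=O_i\setminus\bigcup_l\big\{x\in\supp\chi_{il}\;\big|\;\lambda_{il}x_i\in C\big\}
$$
are open. A point that lies in none of them belongs to $K$. Choose an open set $G\supset K$ with $\cH^\psi_\infty(G)\le\ve$. The compact set $\T^n\setminus G$ is covered by $V_1,\ldots,V_n$, so it is a union of compact sets $E_i\subset V_i$.

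Let $\Lambda_i$ be the finite set of indices $l$ for which $\supp\chi_{il}$ meets $E_i$. For $l\in\Lambda_i$, the compact set $\{\lambda_{il}x_i\mid x\in E_i\cap\supp\chi_{il}\}\subset\T$ has positive distance from $C$. Fix $\tau>0$ smaller than all these finitely many distances, and define
$$
g:=\sum_{i=1}^n\sum_{l\in\Lambda_i}g_{il},\qquad b_i(x):=\sum_{l\in\Lambda_i}\chi_{il}(x)h_\tau''(\lambda_{il}x_i).
$$
The function $g$ is smooth. From \eqref{eq:small} and \eqref{eq:htau} we obtain
\begin{gather}
\|g\|_{1,\omega}\le\delta,\qquad\big\|\nabla^2g-\beta\diag(b_1,\ldots,b_n)\big\|\le\delta\;\mbox{ on }\T^n,\label{eq:hess}\\
b_i\ge-1\;\mbox{ on }\T^n,\qquad b_i=0\;\mbox{ on }W_i,\qquad b_i=-1\;\mbox{ on }E_i.\label{eq:b}
\end{gather}

{\em Step 4: verification.} Assertion (i) follows from \eqref{eq:hess}. By \eqref{eq:hess} and \eqref{eq:b}, we have $\nabla^2g\succeq-(\beta+1)I$ and $\|\nabla g\|\le\delta$. With $t:=\|y-x\|$, this gives
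$$
g(y)-g(x)-\la\nabla g(x),y-x\ra\ge-t\min\{(\beta+1)t,\,2\delta\}\ge-\ve t\sigma(t),
$$
where the last inequality follows from \eqref{eq:delta} by separating $t\le t_0$ and $t>t_0$. This is (ii).

Every $x$ belongs to some $W_i$. There $\partial_{ii}(u+g)\le m[u]+\ve/2+\delta$ by \eqref{eq:protect}, \eqref{eq:hess}, and \eqref{eq:b}, which proves (iii). Every $x\notin G$ belongs to some $E_i$. There $\partial_{ii}(u+g)\le\partial_{ii}u-\beta+\delta<-R$. So the set in (iv) is contained in $G$.
\end{proof}

Iteration now gives our second main result.

\begin{Theorem}\label{thm:example}
Let $n\ge2$, let $\omega$ and $\sigma$ be non-Lipschitz moduli, and let $\psi$ be a gauge with
$$
\lim_{t\dn0}\frac{\psi(t)}{t\,\omega(t)^{n-1}}=0.
$$
Then there is a periodic function $f\colon\R^n\to\R$ of class $\cC^{1,\omega}$ that satisfies \eqref{eq:sigma} and has $\cH^\psi(\cN_f)=0$.
\end{Theorem}
\begin{proof}
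Put $u_0:=0$ and $u_k:=u_{k-1}+g_k$, where $g_k$ is given by Proposition~\ref{prop:step} for $u=u_{k-1}$, $R=k$, and $\ve=2^{-k}$. By (i), the functions $u_k$ and their gradients converge uniformly, and the limit $f$ satisfies $\|f\|_{1,\omega}\le1$. Summing the inequalities in (ii) gives \eqref{eq:sigma}.

Consider the open sets $U_k:=\{x\in\T^n\mid m[u_k](x)<-k\}$. By (iii), we have $m[u_j]\le1-k$ on $U_k$ for all $j\ge k$. Fix $r\in\N$. Lemma~\ref{lem:stable} shows that $\cl\cD_f^r$ misses $U_k$ whenever $k\ge r+3$. By (iv), the content of $\cl\cD_f^r$ in $\T^n$ is at most $2^{-k}$ for all such $k$, so it is zero. Lemma~\ref{lem:closure} now gives $\cH^\psi(\cN_f)=0$.
\end{proof}

\begin{Corollary}\label{cor:dim}
Let $n\ge2$, and let $\sigma$ be a non-Lipschitz modulus.
\begin{itemize}
\item[\rm\bf(i)] For each gauge with $\psi(t)=o(t)$ as $t\dn0$, there is $f\in\cC^1$ satisfying \eqref{eq:sigma} and $\cH^\psi(\cN_f)=0$. The least Hausdorff dimension of $\cN_f$ equals $1$, both among continuous functions and among $\cC^1$ functions satisfying \eqref{eq:sigma}.
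\item[\rm\bf(ii)] For $0<\alpha<1$, the least Hausdorff dimension of $\cN_f$ among $f\in\cC^{1,\alpha}$ equals $1+(n-1)\alpha$. It is attained by a function satisfying \eqref{eq:sigma}.
\item[\rm\bf(iii)] For each non-Lipschitz modulus $\omega$, there is $f\in\cC^{1,\omega}$ satisfying \eqref{eq:sigma} such that $\qua f(x|\nabla f(x))$ is empty for almost every $x\in\R^n$.
\end{itemize}
\end{Corollary}
\begin{proof}
The lower bounds come from Theorem~\ref{thm:lower}. For the examples we apply Theorem~\ref{thm:example} as follows.

In (i), the function $\sqrt t+(\psi(t)/t)^{1/n}$ tends to $0$ as $t\dn0$, so near $0$ it is majorized by a modulus $\omega$. This modulus is non-Lipschitz, and $\psi/\varphi_\omega\le\omega$ near $0$. Choosing $\psi(t)=t/\log(1/t)$ for small $t$ gives dimension one. In (ii), take $\omega(t)=t^\alpha$ and $\psi(t)=t^{1+(n-1)\alpha}/\log(1/t)$ for small $t$. In (iii), take $\psi(t)=t^n$.
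\end{proof}

Both restrictions in (iii) are necessary. The assertion fails for $n=1$ by Proposition~\ref{prop:line}. It also fails when $\omega(t)/t$ or $\sigma(t)/t$ is bounded, since $f$ is then prox-regular and \cite[Theorem~6.11]{kmpv} applies.

Our last example shows that Theorem~\ref{thm:lower}(ii) becomes false if $\cN_f$ is replaced by $\cD_f$. The sharp gauge for $\cD_f$ is $\omega^n$.

\begin{Example}\label{ex:D}
Let $n\ge1$, and let $\omega$ be a non-Lipschitz modulus. Every $f\in\cC^{1,\omega}$ satisfies $\cH^{\omega^n}(\cD_f)>0$. On the other hand, for each gauge with $\psi(t)=o(\omega(t)^n)$ there is $f\in\cC^{1,\omega}$ with $\cH^\psi(\cD_f)=0$. For $\psi=\varphi_\omega$, this function has $\cN_f=\R^n$.
\end{Example}
\begin{proof}
For any ball $B$ and large $\kappa$, the value $F(a)$ is less than the minimum of $F$ over the boundary of $B$. Hence $0\in P$, and Lemma~\ref{lem:slice}(i) gives the first claim.

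For the second claim, take $C$ and $h$ from Lemma~\ref{lem:cantor} with $\theta:=\psi^{1/n}/\omega$. For $\lambda\in\N$, the compact set $C_\lambda:=\{x\in\T^n\mid\lambda x_i\in C\mbox{ for all }i\}$ is covered by $\lambda^n\nu_C(\rho)^n$ cubes of side $\rho$. It therefore has zero content by \eqref{eq:cantor}. Starting from $u_0:=0$ and $t_0:=1$, put
$$
u_k(x):=u_{k-1}(x)+\beta\lambda^{-2}\sum_{i=1}^nh_\tau(\lambda x_i),\qquad\beta:=k+1+\max_{i,x}|\partial_{ii}u_{k-1}(x)|.
$$
Here $\lambda$ is chosen by Lemma~\ref{lem:osc} so that $\|u_k-u_{k-1}\|_{1,\omega}\le2^{-k}t_{k-1}^2$ for every $\tau$. Next choose an open set $G_k\supset C_\lambda$ of content at most $2^{-k}$. By compactness and \eqref{eq:htau}, a small $\tau$ gives $m[u_k]\le-k-1$ outside $G_k$. Finally, choose $t_k\in(0,t_{k-1}/2)$ so that
$$
\min_i\big\{u_k(x+t_ke_i)+u_k(x-t_ke_i)-2u_k(x)\big\}\le-kt_k^2\quad\mbox{for all }x\notin G_k.
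$$
The limit $f$ of $u_k$ belongs to $\cC^{1,\omega}$, and $\sup|f-u_k|\le t_k^2$. Thus for $x\notin G_k$ and $v=\nabla f(x)$,
$$
\min_i\big\{\Delta^2_{t_k}f(x|v)(e_i)+\Delta^2_{t_k}f(x|v)(-e_i)\big\}\le2(4-k).
$$
If $x\notin G_k$ for infinitely many $k$, then $d^2f(x|v)$ equals $-\infty$ at one of the vectors $\pm e_i$, and so $x\notin\cD_f$. Hence $\cD_f$ lies in the null set $\bigcup_j\bigcap_{k\ge j}G_k$.

The gauge $\varphi_\omega$ is admissible because $t=o(\omega(t))$. The last claim then follows from Proposition~\ref{prop:alternative}.
\end{proof}

\section{Conclusions and Future Research}\label{sec:conclusion}

We have determined how much of the nonemptiness theorem for quadratic bundles remains for continuous functions without prox-regularity. In dimension $n\ge2$, relaxing the quadratic lower estimate by any non-Lipschitz modulus allows the domain of the bundles to shrink from the whole space to a set of dimension one, and no further. A non-Lipschitz modulus of continuity $\omega$ for the gradient guarantees positive measure for the gauge $t\,\omega(t)^{n-1}$ and for no gauge of smaller order.

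Two questions remain. Our results concern the size of $\cN_f$, and they do not describe which sets occur as $\cN_f$ for $f\in\cC^1$; by Lemma~\ref{lem:closure}, all such sets are of type $F_\sigma$. Also, the construction in Section~\ref{sec:examples} gives no integral bound on second derivatives. It would be interesting to find the exact range of exponents $p$ for which every $\cC^1$ function in $W^{2,p}_{\rm loc}(\R^n)$ has nonempty quadratic bundles almost everywhere.

\end{document}
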